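# Optimal Regret for Private Personalized Pricing with Adaptively Chosen Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers personalized prices to $T$ customers while learning a $d$-dimensional generalized linear demand model. The prices shown to other customers must not reveal anyone's personal information or purchase. Chen, Simchi-Levi and Wang gave an $(\varepsilon,\delta)$-differentially private policy with regret $\tilde O(\varepsilon^{-1}\sqrt{d^3T})$ when the customer sequence is fixed in advance. We allow the sequence to be chosen adaptively and obtain expected regret $\tilde O(\sqrt{rdT}+\sqrt r\,d/\varepsilon)$, where $r\le d$ is the dimension spanned by one customer's feature vectors as the price varies. For the standard demand models, including linear and logistic demand with features affine in the price, the bound improves to $\tilde O(\sqrt{dT}+\sqrt d/\varepsilon)$, and pure privacy is possible with regret $\tilde O(\sqrt{dT}+d/\varepsilon)$. At long horizons, the rate $\sqrt{dT}+\sqrt d/\varepsilon$ is optimal up to logarithmic factors, and so is the general bound when $r$ is constant. Policies that compute prices deterministically from private releases must pay $d/\varepsilon$ even in the standard models.

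## 1. Introduction

A seller who personalizes prices carries what it learns from one customer into the prices offered to later ones. Anybody can collect those later prices by posing as a buyer, so they may expose the attributes and purchases of earlier customers. Chen, Simchi-Levi and Wang (2022), henceforth CSW, studied how much revenue must be given up to prevent this.

In their model, customer $t$ arrives with personal information $x_t$ and is offered a price $p_t\in[0,1]$. Her expected demand is $f(\phi(x_t,p_t)^\top\theta^*)$, where $\theta^*\in\mathbb R^d$ is unknown. She communicates with the seller over a secure channel, but all later prices must be differentially private with respect to her data. The main theorem of CSW bounds the regret by $\tilde O(\varepsilon^{-1}\sqrt{d^3T})$ for an arbitrary customer sequence fixed in advance. For i.i.d. customers with a non-degenerate covariance, they obtain $\tilde O(d\sqrt T+d^2/\varepsilon^2)$.

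Later work on contextual bandits made the cost of privacy additive for adversarial contexts, provided that rewards are linear. The best such bound known to us is $\tilde O(d\sqrt T+d^2/\varepsilon)$. Without privacy, however, standard pricing models admit regret $\tilde O(\sqrt{dT})$. This paper determines what privacy adds to that rate.

### 1.1. Our contributions

**Regret guarantees.** Table 1 compares our bounds with earlier ones. Theorem 1 covers the model of CSW. Since $r\le d$, it is at most $\tilde O(d\sqrt T+d^{3/2}/\varepsilon)$. It therefore improves both of their bounds without any distributional assumption.

Theorem 2 treats features that are affine in the price, with a smooth log-concave link. Here privacy affects the regret only through logarithmic factors whenever $\varepsilon\ge T^{-1/2}$, whatever the dimension. Theorem 3 supplies the lower bounds.

| Reference | Model | Contexts | Regret, up to logarithms |
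|---|---|---|---|
| CSW, Theorem 1 | generalized linear | oblivious | $\sqrt{d^3T}/\varepsilon$ |
| CSW, Theorem 2 | generalized linear | i.i.d., non-degenerate | $d\sqrt T+d^2/\varepsilon^2$ |
| Chen et al. (2025) | linear bandit | i.i.d. | $r^{3/2}\sqrt{dT}+rd^{3/2}/\varepsilon$ |
| Sarmasarkar (2026) | generalized linear bandit | adversarial | $d\sqrt{T/\varepsilon}$ |
| Zhou (2026) | linear bandit | adversarial | $d\sqrt T+d^{5/2}/\varepsilon$ |
| Saha et al. (2026) | linear bandit | adversarial | $d\sqrt T+d^2/\varepsilon$ |
| **Theorem 1** | generalized linear | adaptive | $\sqrt{rdT}+\sqrt r\,d/\varepsilon$ |
| **Theorem 2** | affine in price | adaptive | $\sqrt{dT}+\sqrt d/\varepsilon$ |
| **Theorem 2**, $\delta=0$ | affine in price | adaptive | $\sqrt{dT}+d/\varepsilon$ |

*Table 1. The rows for Chen et al. and Saha et al. are quoted from Zhou (2026). The bounds of Zhou and of Saha et al. hold with high probability, while ours are in expectation.*

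**Technical contributions.**

1. We give a private online estimator that releases information only along directions in which data have accumulated. The rest of each customer's contribution stays in a hidden buffer. Every query shrinks that contribution in the queried direction, so its squared exposures over $O(d\ln T)$ updates telescope.
2. We analyze this estimator with a single potential function. The analysis needs no confidence sets, and it handles nonlinear links and adaptive customers.
3. We learn only from secretly sampled price experiments. Sampling amplifies privacy, and the curvature of the revenue turns this into a saving of $\sqrt d$.

### 1.2. Organization

Section 2 reviews the literature, and Sections 3 and 4 give the model and the privacy notion. Section 5 describes the policy, Section 6 analyzes its estimator, and Section 7 states the regret bounds. Section 8 concludes. The proofs are in the supplementary material at the end.

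## 2. Literature review

*Personalized pricing with demand learning.* Broder and Rusmevichientong (2012) proved the $\sqrt T$ lower bound using a price at which competing demand curves agree, and our hard instances use this device. Ban and Keskin (2021) studied feature-dependent price sensitivity. Xu and Wang (2024) obtained the non-private rate $\sqrt{dT}$ for adversarial features by combining price perturbations with the online Newton step of Hazan et al. (2007). Theorem 2 follows their way of balancing exploration against squared error. Zhao et al. (2024) established the same rate for stochastic contexts and also studied local privacy.

*Differential privacy for contextual bandits.* Shariff and Sheffet (2018) brought joint privacy (Kearns et al. 2014) to linear bandits, and Azize and Basu (2024) asked for its exact cost. Chen et al. (2025) obtained an additive cost for i.i.d. contexts, including generalized linear rewards. Their bounds already involve the parameter $r$. He et al. (2022) proved a lower bound of order $d/\varepsilon$ for linear bandits.

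The closest algorithm to ours is that of Zhou (2026). It also calibrates noise to the current regression geometry and schedules rare updates with a private threshold test. Each of its updates releases a full noisy matrix and vector.

Luu (2026) showed that hidden exploration lowers the privacy cost with $k$ arms from $k/\varepsilon$ to $\sqrt k/\varepsilon$, and proved a corresponding upper bound for fixed linear arms. We use the same source of amplification, and the proof of Theorem 3(c) parallels Luu's argument for visible arms. With private contexts, Luu's cost is linear in the number of contexts.

*Tools.* We use the noisy power method (Hardt and Price 2014), the exponential mechanism for eigenvectors (Chaudhuri et al. 2013, Kapralov and Talwar 2013), and amplification by sampling (Kasiviswanathan et al. 2011). Buffering unreleased gradients resembles error feedback in compressed optimization (Stich et al. 2018). Our general price rule is an optimistic variant of inverse gap weighting (Abe and Long 1999, Foster and Rakhlin 2020), with a reweighted optimal design as in Zhu et al. (2022).

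## 3. Pricing models and assumptions

Customer $t$ has a record $o_t=(x_t,y_t(\cdot))$, where $y_t(p)$ is her demand at price $p$. The seller sees $x_t$, chooses $p_t\in[0,1]$, and then sees only $y_t(p_t)$. The information $x_t$ may depend arbitrarily on the past $\mathcal F_{t-1}$. For every $p$,
$$\mathbb E[y_t(p)\mid\mathcal F_{t-1},x_t]=f(\phi(x_t,p)^\top\theta^*).$$
The maps $f$ and $\phi$ are known. We keep the following conditions of CSW.

1. $|y_t(p)|\le B_Y$.
2. $\|\phi(x,p)\|\le1$ and $\|\theta^*\|\le1$.
3. On $[-2,2]$, $f$ takes values in $[0,1]$ and satisfies $K^{-1}\le f'\le K$, where $K\geq1$.

We do not need the demand to belong to an exponential family. We take $\phi$ to be continuous in $p$, so that maxima over prices are attained.

The *price rank* is
$$r=\max_x\ \dim\operatorname{span}\{\phi(x,p):p\in[0,1]\},$$
and we assume $r\ge1$. Features proportional to $(x,-p)$, as in the experiments of CSW, have $r\le2$. So do features proportional to $(x,-px)$.

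With $F_t(p)=pf(\phi(x_t,p)^\top\theta^*)$, the regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_pF_t(p)-F_t(p_t)\Big].$$

Throughout, $0<\varepsilon\le1$ and $0\le\delta<1$. Norms are Euclidean or operator norms unless marked otherwise. The letters $c,C$ denote positive constants that depend only on $K$ and $B_Y$. The notation $\tilde O$ also hides logarithms of $d$, $T$ and, when $\delta>0$, $1/\delta$.

## 4. Preliminaries on differential privacy

### 4.1. Joint differential privacy

**Definition 1.** A policy is *$(\varepsilon,\delta)$-jointly private* if, for all record sequences $D,D'$ that differ only at some time $t$ and all measurable sets $E$,
$$\Pr[(p_j)_{j\ne t}\in E\mid D]\le e^\varepsilon\Pr[(p_j)_{j\ne t}\in E\mid D']+\delta.$$

The records here need not follow the demand model. Restricting to constant curves $y_t(\cdot)$ and to prices after time $t$ gives the anticipating privacy of CSW, so Definition 1 implies their notion. We protect whole curves because our prices are randomized, and the guarantee should hold when a customer's response depends on her price.

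### 4.2. Threshold tests and composition

The first fact is the AboveThreshold mechanism (Dwork and Roth 2014, Section 3.6).

**Fact 1.** Let $\zeta_0,\zeta_1,\dots$ be independent Laplace variables of scale $b$. Report the first $j$ with $q_j+\zeta_j>\zeta_0$, or that there is none. Changing every $q_j$ by at most $a$ changes the probability of each outcome by a factor of at most $e^{3a/b}$.

To see this, shift $\zeta_0$ by $a$ and the noise of the successful test by $2a$.

The second fact is adaptive composition in the style of Bun and Steinke (2016) and Feldman and Zrnic (2021).

**Fact 2.** Let $P,Q$ be laws of a process with boundedly many steps. Suppose that, given the past, the two laws of step $i$ either

- are Gaussians with the same covariance $\sigma_i^2I$ and means at distance at most $\kappa_i\sigma_i$, or
- have likelihood ratio in $[e^{-\kappa_i},e^{\kappa_i}]$.

Suppose that $\kappa_i$ is determined by the past, and that $\sum_i\kappa_i^2\le\kappa^2\le1$ always. Then, for $0<\delta'\le1/3$ and all $E$,
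$$P(E)\le e^{2\kappa\sqrt{\ln(1/\delta')}}Q(E)+\delta'.$$

In both cases the log-likelihood ratio $\ell_i$ of the step satisfies $\mathbb E_P[e^{\lambda\ell_i}\mid\text{past}]\le e^{\lambda(\lambda+1)\kappa_i^2/2}$ for $\lambda>0$ (Bun and Steinke 2016). The resulting supermartingale shows that $\sum_i\ell_i>\kappa^2/2+\kappa\sqrt{2\ln(1/\delta')}$ has $P$-probability at most $\delta'$, which gives the claim.

## 5. Algorithmic framework

### 5.1. Private releaser and price optimizer

Like CSW, we separate the component that stores data from the component that sets prices. The *releaser* publishes an estimate $\theta$ and an invertible preconditioner $M$. It keeps two hidden buffers, a matrix $R\succeq0$ and a vector $g$. The *optimizer* sees only $x_t$, $\theta$ and $M$.

Let $[z]$ be the projection of $z$ onto $[-2,2]$, and put $\bar f(z)=f([z])+z-[z]$. For the current customer, let $z(p)=\phi(x_t,p)^\top\theta$ and $z^*(p)=\phi(x_t,p)^\top\theta^*$. Define
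$$w(p)=\frac{2}{\max\{2,|z(p)|\}},\qquad \psi(p)=w(p)M^\top\phi(x_t,p),\qquad s(p)=\|\psi(p)\|.$$
The estimated revenue and the residual are
$$\hat F(p)=pf([z(p)]),\qquad \varrho(p)=w(p)\big(\bar f(z(p))-y_t(p)\big).$$
For the analysis, put $u=M^{-1}(\theta-\theta^*)$ and define the prediction error
$$\eta(p)=\psi(p)^\top u=w(p)\big(z(p)-z^*(p)\big).$$
If $|z(p)|\le2$ then $w(p)=1$, and otherwise $|\eta(p)|>1$. Consequently
$$|\hat F(p)-F_t(p)|\le K|\eta(p)|,\qquad|\varrho(p)|\le\bar B:=B_Y+3.\tag{1}$$
Under the demand model, $\varrho(p)$ has conditional variance at most $B_Y^2$. Its conditional mean is $k\eta(p)$ for a secant slope $k\in[1/K,K]$ of $\bar f$.

### 5.2. Our policy

Set
$$\alpha=\frac1{100K},\quad\mu=25\alpha^2,\quad N=\Big\lceil\frac{40d\ln(2T)}\mu\Big\rceil,\quad L=\lceil4\log_2(NT)\rceil,\quad\sigma=\frac1{L\sqrt N}.$$
If $\delta>0$, let $A=26L\sqrt{\ln(3/\delta)}$ and $\Lambda=\max\{N,A^2\}$. If $\delta=0$, let $\Lambda=30LN$. Thus $A=\tilde O(1)$ and $\Lambda=\tilde O(d)$.

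**Algorithm 1.** Start with $\theta=0$, $M=\Lambda^{-1/2}I$, $R=0$, $g=0$ and $n=0$. All variables $\zeta,\zeta_0$ below are Laplace with scale $1/(4L)$. Draw $\zeta_0$. In each period $t$:

1. The optimizer chooses a default price $p^\circ$ and a finitely supported measure $m_t$ on $[0,1]$ with total mass $|m_t|\le1$.
2. With probability $m_t(\{p\})$, offer $p$ and call the customer *sampled*. With the remaining probability, offer $p^\circ$ and discard her data.
3. If she is sampled and $n<N$, add $\psi\psi^\top$ to $R$ and $\varrho\psi$ to $g$, both evaluated at $p_t$.
4. While $n<N$ and $\|R\|+\zeta>3+\zeta_0$, with a fresh $\zeta$ for each test, run PrivateRefresh, increase $n$ by one, and redraw $\zeta_0$.

Section 7 specifies two optimizers. The policy uses $O(d^2)$ memory for its estimator and keeps no list of past records.

## 6. Design and analysis of the private releaser

### 6.1. The PrivateRefresh sub-routine

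**Algorithm 2 (PrivateRefresh).**

1. Choose probe vectors.
   - If $\delta>0$, let $v_0=0$. For $j=1,\dots,L$, set $v_j=Rv_{j-1}+\sigma Z_j$ with fresh $Z_j\sim\mathcal N(0,I)$. As soon as $\sum_{i\le j}\|v_i\|^2\ge1/16$, shorten $v_j$ to obtain equality and stop.
   - If $\delta=0$, draw a unit vector $v$ with density proportional to $\exp(Nv^\top Rv)$. Use the single probe $v_1=v/4$.
2. Put $\Gamma=\sum_jv_jv_j^\top$ and $h=\sum_j(v_j^\top g+\bar B\xi_j)v_j$. The $\xi_j$ are fresh, centered and of unit variance. They are Gaussian if $\delta>0$ and Laplace if $\delta=0$.
3. With $J=(I+\mu\Gamma)^{-1/2}$ and $\Pi=J(I-\Gamma)$, update
$$(\theta,M,R,g)\leftarrow(\theta-\alpha Mh,\ MJ,\ \Pi R\Pi,\ \Pi g).$$

Both $J$ and $\Pi$ are symmetric, invertible contractions. In particular, $s(p)\le\Lambda^{-1/2}$ on every execution.

A customer's contribution to the buffers always has the form $(\chi\chi^\top,\varrho\chi)$. A refresh exposes it only through the numbers $v_j^\top\chi$, and then reduces $\|\chi\|^2$ by at least the sum of their squares. This leads to the privacy guarantee.

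**Proposition 1.** *Algorithm 1 is $(\varepsilon,\delta)$-jointly private in each of the following cases:*

*(a) $\delta>0$, and the optimizer always satisfies $\int s\,dm_t\le\varepsilon/(4A)$;*

*(b) $\delta=0$, and the optimizer always satisfies $|m_t|\le\varepsilon/4$.*

### 6.2. Utility guarantees

The first lemma says that the probes put little weight on directions in which the buffer is small.

**Lemma 1.** *Suppose $\|R\|\ge2$. Then $\operatorname{tr}\Gamma\le1/16$, with equality except with probability $1/(NT)$. The matrices $G=\mathbb E\Gamma$ and $\mathbb E\Gamma^2$ are diagonal in any orthonormal eigenbasis of $R$, and $G\preceq RG+I/N$.*

We measure progress by the potential
$$\Phi=\|u\|^2-2\alpha\,u^\top g+2\mu\,u^\top Ru+4\mu\,g^\top(I+R)^{-1}g.$$
The second term credits a gradient as soon as it enters the buffer. The third pays for later changes of $M$, and the fourth pays for the delay in using the gradient.

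**Lemma 2.** *Suppose $\|R\|\le4$. Then $\Phi\ge\|u\|^2/2$, and the following hold conditionally on the current state.*

*(a) Adding a customer sampled at price $p$ changes $\Phi$ in expectation by at most $-2\mu\eta(p)^2+4\mu B_Y^2s(p)^2$.*

*(b) If $\|R\|\ge2$, a refresh changes $\Phi$ in expectation by at most $\Phi/(2N)+\alpha^2\bar B^2$.*

For the regret analysis, define the *truncated run* by projecting each test variable $\zeta,\zeta_0$ onto $[-1/4,1/4]$. There are at most $T+2N+1$ such variables, and each is altered with probability $e^{-L}$. The truncated and actual runs therefore agree except with probability $1/T$. Let $T^*\le T$ be the last period that begins with $n<N$.

**Lemma 3.** *For any optimizer and any adaptive customer sequence, the truncated run satisfies $\Pr[T^*<T]\le2/T$ and*
$$\mathbb E\sum_{t\le T^*}\int(\eta^2+s^2)\,dm_t\le C\Lambda.$$

The right side does not involve $\varepsilon$. The privacy level enters only through the restriction on $m_t$ in Proposition 1.

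## 7. Regret analysis

### 7.1. The general case

We use the following form of the theorem of Kiefer and Wolfowitz (1960). If a compact set of vectors spans at most $r$ dimensions, it carries a finitely supported probability measure $\nu$ such that
$$(v^\top a)^2\le r\int(v^\top a')^2\,d\nu(a')$$
for every $v$ and every $a$ in the set.

Let $\gamma=\max\{\sqrt{rT/\Lambda},\,4A\sqrt r/\varepsilon\}$. The optimizer takes $p^\circ$ to maximize $\hat F(p)+\sqrt r\,s(p)$, and we denote the maximum by $U$. It sets
$$b(p)=r/\gamma+U-\hat F(p).$$
Let $\nu$ be a Kiefer–Wolfowitz measure on prices for the vectors $\psi(p)/\sqrt{b(p)}$. Writing $\Delta_p$ for the unit mass at $p$, the optimizer uses
$$m_t(dp)=\frac r{2\gamma b(p)}\,(\nu+\Delta_{p^\circ})(dp).\tag{2}$$

**Theorem 1.** *Algorithm 1 with optimizer (2) and $\delta>0$ is $(\varepsilon,\delta)$-jointly private. For every adaptive customer sequence,*
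$$\mathrm{Regret}(T)\le C\Big(\sqrt{r\Lambda T}+\frac{A\sqrt r\,\Lambda}\varepsilon\Big)=\tilde O\Big(\sqrt{rdT}+\frac{\sqrt r\,d}\varepsilon\Big).$$

**Remark 1.** The proof uses only that the revenue lies in $[0,1]$ and satisfies (1). It therefore also gives expected regret $\tilde O(d\sqrt T+d^{3/2}/\varepsilon)$ for linear and generalized linear contextual bandits with finite action sets. Zhou (2026) conjectured that the $d^2/\varepsilon$ term for linear bandits could be improved.

### 7.2. Improved regret with features affine in price

**Assumption 1.** The map $p\mapsto\phi(x,p)$ is affine for every $x$. The link $f$ is log-concave on $[-1,1]$, and $|f''|\le K$ on $[-2,2]$.

Linear, logistic and probit links qualify. Assumption 1 places no further condition on $\theta^*$ or on the customer sequence, and optimal prices need not be interior.

The optimizer is now simple. It takes $p^\circ\in\arg\max\hat F$ and
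$$m_t=\frac q2(\Delta_0+\Delta_1),\qquad q=\min\{1,\sqrt{\Lambda/T},\,q_0\},\tag{3}$$
where $q_0=\varepsilon\sqrt\Lambda/(4A)$ if $\delta>0$ and $q_0=\varepsilon/4$ if $\delta=0$.

**Theorem 2.** *Algorithm 1 with optimizer (3) is $(\varepsilon,\delta)$-jointly private. Under Assumption 1, for every adaptive customer sequence,*
$$\mathrm{Regret}(T)\le\begin{cases}C\big(\sqrt{\Lambda T}+A\sqrt\Lambda/\varepsilon\big)=\tilde O\big(\sqrt{dT}+\sqrt d/\varepsilon\big),&\delta>0,\\[3pt]C\big(\sqrt{\Lambda T}+\Lambda/\varepsilon\big)=\tilde O\big(\sqrt{dT}+d/\varepsilon\big),&\delta=0.\end{cases}$$

### 7.3. Unavoidable impact of privacy on seller surplus

Call a policy *release-based* if it produces a message sequence that is $(\varepsilon,\delta)$-differentially private in the records, and each $p_t$ is a deterministic function of $x_t$ and the earlier messages. This is the architecture of Proposition 2 in CSW.

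**Theorem 3.** *Let $d\ge2$, $\delta\le1/T$ and $T\ge\max\{d^3,d^{3/2}/\varepsilon\}$. Consider binary demand with the logistic link and a suitable fixed customer sequence. The following bounds hold for the worst case over $\theta^*$.*

*(a) For a feature map satisfying Assumption 1, every $(\varepsilon,\delta)$-jointly private policy has regret at least $c(\sqrt{dT}+\sqrt d/\varepsilon)$.*

*(b) For a non-affine feature map with $r=2$, every such policy has regret at least $cd/\varepsilon$.*

*(c) If also $T\ge d^2/\varepsilon$, every release-based policy has regret at least $cd/\varepsilon$ for the feature map in (a).*

In this range, part (a) shows that Theorem 2 is optimal up to logarithmic factors for $\delta>0$. Parts (a) and (b) show the same for Theorem 1 on the class of feature maps with rank at most any fixed $r\ge2$. Part (c) shows that a change of architecture was necessary. For example, when $T=\varepsilon^{-2}\ge d^4$ and $\delta=1/T$, release-based policies lose a factor of $\sqrt d$, up to logarithms.

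## 8. Conclusions and future directions

For standard personalized pricing models and long horizons, the minimax regret under approximate privacy is $\sqrt d\,(\sqrt T+1/\varepsilon)$ up to logarithms. The rate is the same for fixed and for adaptively chosen customers.

Our bounds on the privacy term leave a gap of $\sqrt r$ for feature maps of large rank, and a gap of $\sqrt d$ under pure privacy. We have not treated lower bounds at short horizons. We have also made no attempt to optimize the constants, which are large, or their polynomial dependence on $K$.

## Supplementary material

### EC.1. Proof of Proposition 1

Fix $t$. Let the *view* consist of:

- all test outcomes;
- all probes before shortening, and all scalars $v_j^\top g+\bar B\xi_j$;
- the record, price and sampling indicator of every customer other than $t$.

The view determines $(\theta,M)$ at all times. We prove privacy of the whole view, even if the other records are chosen as functions of the view so far.

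Condition on the view before period $t$, whose law does not depend on $o_t$. We may assume $n<N$, since otherwise $o_t$ is never stored. Let $P_\varnothing$ be the law of the remaining view if customer $t$ is not sampled. It does not depend on $o_t$. Let $P_p$ be the law if she is sampled at price $p$. The actual law is
$$P=(1-|m_t|)P_\varnothing+\int P_p\,dm_t(p).\tag{4}$$

Fix $p$ and write $s=s(p)$. Along any given view, the buffers under $P_p$ and $P_\varnothing$ differ by $(\chi\chi^\top,\varrho\chi)$. Initially $\chi=\psi(p)$, and each refresh replaces $\chi$ by $\Pi\chi$. Since
$$\|\Pi\chi\|^2\le\|(I-\Gamma)\chi\|^2\le\|\chi\|^2-\chi^\top\Gamma\chi,$$
every view satisfies
$$\sum_{\text{refreshes}}\ \sum_j(v_j^\top\chi)^2\le s^2.\tag{5}$$

Divide the tests into at most $N$ runs, one for each threshold used. Within a run, $(\theta,M)$ is constant, so the other customers contribute the same likelihood factors under both laws. The values of $\|R\|$ differ by at most $s^2$. By Fact 1, each run has likelihood ratio within $e^{\pm12Ls^2}$. This includes the run in progress at time $t$, because its earlier outcomes have equal probability under both laws.

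*Part (a).* We apply Fact 2. A probe that is multiplied by $R$ has not been shortened, so it appears in (5). The next probe then has parameter $s|v_j^\top\chi|/\sigma$. By (1), each noisy scalar has parameter $|v_j^\top\chi|$. Using $Ns^2\le1$, the squared parameters sum to at most
$$L^2Ns^4+s^2+144L^2Ns^4\le(13Ls)^2.$$
Fact 2 with $\delta'=\delta/3$, applied in both directions, gives privacy parameter $As\le1$. Hence
$$(1-As)P_\varnothing(E)-\delta/3\le P_p(E)\le(1+2As)P_\varnothing(E)+\delta/3.$$
Substituting into (4) gives
$$(1-\varepsilon/4)P_\varnothing(E)-\delta/3\le P(E)\le(1+\varepsilon/2)P_\varnothing(E)+\delta/3.\tag{6}$$
The same holds for the law $P'$ under any other record $o_t'$. Since $(1+\varepsilon/2)/(1-\varepsilon/4)\le1+\varepsilon\le2$, we obtain $P(E)\le e^\varepsilon P'(E)+\delta$.

*Part (b).* Adding $\chi\chi^\top$ to $R$ can only increase the normalizing constant of the probe density. That density therefore increases by a factor of at most $\exp(16N(v_1^\top\chi)^2)$. Each Laplace scalar contributes a factor of at most $\exp(\sqrt2|v_1^\top\chi|)$. By (5), Cauchy–Schwarz and $s^2\le1/(30LN)$,
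$$\ln\frac{dP_p}{dP_\varnothing}\le16Ns^2+\sqrt{2N}\,s+12LNs^2\le1.$$
Thus $0\le P_p\le3P_\varnothing$. Equation (4) now gives (6) with $\delta=0$, and we conclude as before. ∎

### EC.2. Proof of Lemma 1

The bound $\operatorname{tr}\Gamma\le1/16$ holds by construction. Work in an eigenbasis of $R$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. Changing the sign of one coordinate in all the probes preserves their joint law. Hence $\mathbb E\Gamma$ and $\mathbb E\Gamma^2$ are diagonal. For the last assertion, it suffices to show that $G_{ii}\le1/N$ whenever $\lambda_i\le1$.

*Case $\delta>0$.* Continue the recursion for all $L$ steps, without stopping or shortening. This can only increase $\Gamma$. If $\lambda_i\le1$, coordinate $i$ of $v_j$ then has variance at most $j\sigma^2$. So $G_{ii}\le L^2\sigma^2=1/N$.

The first coordinate of $v_L$ is a centered Gaussian with standard deviation at least $2^{L-1}\sigma$. If $\operatorname{tr}\Gamma<1/16$, this coordinate lies in $(-1/4,1/4)$. That event has probability at most
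$$2^{-L}/\sigma=L\sqrt N\,2^{-L}\le\sqrt N\,2^{-L/2}\le1/(NT).$$

*Case $\delta=0$.* The trace is always $1/16$. Let $\lambda_i\le1$, and condition on all coordinates of $v$ other than $1$ and $i$. These two coordinates equal $a(\cos\omega,\sin\omega)$ for a fixed $a$. The angle has density proportional to $e^{-\beta\sin^2\omega}$, where $\beta=N(\lambda_1-\lambda_i)a^2\ge Na^2$.

Put $\mathcal Z(\beta)=\int_0^{\pi/2}e^{-\beta\sin^2\omega}d\omega$. Using $2\omega/\pi\le\sin\omega\le\omega$,
$$\mathcal Z(\beta/2)\le\frac\pi{\sqrt2}\int_0^{1/\sqrt2}e^{-\beta x^2}dx\le\frac\pi{\sqrt2}\,\mathcal Z(\beta).$$
Jensen's inequality gives $\mathbb E[\beta\sin^2\omega]\le2\ln(\pi/\sqrt2)<2$. Therefore $G_{ii}\le2/(16N)$. ∎

### EC.3. Proof of Lemma 2

Write $S=I+R$, so that $I\preceq S\preceq5I$. The lower bound on $\Phi$ follows from
$$2\alpha|u^\top g|\le\tfrac12\|u\|^2+2\alpha^2\|g\|^2,\qquad4\mu\,g^\top S^{-1}g\ge20\alpha^2\|g\|^2.$$

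*Part (a).* The vector $u$ does not change, and $\mathbb E\varrho=k\eta$ with $k\in[1/K,K]$. We have
$$(g+k\eta\psi)^\top(S+\psi\psi^\top)^{-1}(g+k\eta\psi)=\max_v\big\{2v^\top g-v^\top Sv+2k\eta\,v^\top\psi-(v^\top\psi)^2\big\}\le g^\top S^{-1}g+k^2\eta^2.$$
The centered part of $\varrho$ adds at most $B_Y^2s^2$ to this quadratic form in expectation. The expected change of $\Phi$ is therefore at most
$$(-2\alpha k+2\mu+4\mu k^2)\eta^2+4\mu B_Y^2s^2.$$
Since $4\mu=\alpha/K$, we have $4\mu k^2\le\alpha k$ and $\alpha k\ge4\mu$. This proves (a).

*Part (b).* Put $X=u^\top Gu$ and $Y=g^\top Gg$. Given the probes, $h$ has mean $\Gamma g$ and covariance $\bar B^2\Gamma$. Since $\Gamma^2\preceq\Gamma/16$,
$$\mathbb E\|\Gamma u\|^2\le X/16,\qquad\mathbb E\|h\|^2\le(Y+\bar B^2)/16.\tag{7}$$
Let $u'=u-\alpha h$ and $g'=(I-\Gamma)g$. The new values of $u$ and $g$ are $J^{-1}u'$ and $Jg'$. We bound the expected changes of three quantities.

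*Step 1: the quantity $\|u\|^2-2\alpha u^\top g$.* Its old value is $\|u-\alpha g\|^2-\alpha^2\|g\|^2$. Its new value is
$$\|u'-\alpha g'\|^2-\alpha^2\|g'\|^2+\mu\,u'^\top\Gamma u'.$$
We use the relations
$$u'-\alpha g'=(u-\alpha g)-\alpha(h-\Gamma g),\qquad\|g\|^2-\|g'\|^2\le2g^\top\Gamma g,\qquad u'^\top\Gamma u'\le2u^\top\Gamma u+2\alpha^2\|h\|^2.$$
With (7), they bound the expected change by
$$2\mu X+\alpha^2\big(2Y+\bar B^2/16\big)+\mu\alpha^2(Y+\bar B^2).\tag{8}$$

*Step 2: the quantity $u^\top Ru$.* Its new value is $(u-D)^\top R(u-D)$, where $D=\Gamma u+\alpha(I-\Gamma)h$. We have $\mathbb ED=Gu+\alpha G'g$ with $G'=\mathbb E(\Gamma-\Gamma^2)$. By Lemma 1, the matrices $R,G,G'$ are simultaneously diagonal, and $0\preceq G'\preceq G$. Applying $2\alpha|u_ig_i|\le u_i^2/2+2\alpha^2g_i^2$ in each coordinate gives
$$-2u^\top R\,\mathbb ED\le-\tfrac32u^\top RGu+8\alpha^2Y.$$
By (7) and $\|R\|\le4$,
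$$\mathbb E[D^\top RD]\le X/2+\alpha^2(Y+\bar B^2)/2.$$
Lemma 1 also gives $u^\top RGu\ge X-\|u\|^2/N$. The expected change is thus at most
$$-X+\frac{3\|u\|^2}{2N}+9\alpha^2(Y+\bar B^2).\tag{9}$$

*Step 3: the quantity $g^\top S^{-1}g$.* Its new value is $g^\top(\Pi^{-2}+R)^{-1}g$, and $\Pi^{-2}\succeq I+2\Gamma$. Let $a=S^{-1}g$. Applying $(1+x)^{-1}\le1-x+x^2$ to the matrix $2S^{-1/2}\Gamma S^{-1/2}$ gives
$$g^\top(S+2\Gamma)^{-1}g\le g^\top S^{-1}g-2a^\top\Gamma a+4a^\top\Gamma S^{-1}\Gamma a\le g^\top S^{-1}g-a^\top\Gamma a.$$
Since $G$ and $S$ are simultaneously diagonal, the expected change is at most
$$-a^\top Ga\le-Y/25.\tag{10}$$

Now add (8), $2\mu$ times (9), and $4\mu$ times (10). The terms in $X$ cancel. The coefficient of $Y$ is $(2+19\mu-4)\alpha^2<0$, and that of $\bar B^2$ is $(1/16+19\mu)\alpha^2\le\alpha^2$. The remaining term is $3\mu\|u\|^2/N\le\Phi/(2N)$. ∎

### EC.4. Proof of Lemma 3

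In the truncated run, a positive test implies $\|R\|>5/2$, and a negative test implies $\|R\|\le7/2$. A sampled customer adds at most $1/\Lambda\le1/2$ to $\|R\|$, and a refresh cannot increase it. Thus $\|R\|\le4$ throughout, and $\|R\|\ge2$ at every refresh. Lemmas 1 and 2 therefore apply at every step. The sums below run over sampled periods $t\le T^*$.

*The sum of $s^2$.* Each sampled customer adds $s^2$ to $\operatorname{tr}R$. A refresh removes
$$\operatorname{tr}\big(R(I-\Pi^2)\big)\le4\operatorname{tr}(I-\Pi^2)\le12\operatorname{tr}\Gamma<1.$$
Hence $\sum s^2\le4d+N\le2N$.

*The sum of $\eta^2$.* Multiply $\Phi$ by $(1+1/(2N))^{-n}$, a factor that lies in $[1/2,1]$. The product is nonnegative and starts at a value of at most $\Lambda$. By Lemma 2, its expected increase is at most $\alpha^2\bar B^2$ at a refresh, and at most $-\mu\eta^2+4\mu B_Y^2s^2$ at a sampled customer. Summing over the at most $T+N$ steps gives
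$$\mu\,\mathbb E\sum\eta^2\le\Lambda+N\alpha^2\bar B^2+8\mu B_Y^2N.$$
The event $\{t\le T^*\}$ is determined before period $t$. Averaging over the sampling in each period therefore proves the displayed bound of the lemma.

*The number of refreshes.* Let $W=M^{-1}$ and
$$\Xi=\|W\|_F^2+2\mu\operatorname{tr}(W^\top RW).$$
Initially $\Xi=d\Lambda$. A sampled customer adds $2\mu\|W^\top\psi\|^2=2\mu w^2\|\phi\|^2\le1$.

At a refresh, each column of $W$ is multiplied by $J^{-1}$. Apply Steps 1 and 2 of EC.3 to that column in place of $u$, with $\alpha=0$ and $\mu$ unchanged. They show that $\Xi$ grows in expectation by a factor of at most $1+1/(2N)$. The same discounting as above gives, at the end of the run,
$$\mathbb E\|W\|_F^2\le2(d\Lambda+T)\le4d\Lambda T.$$

A refresh with $\operatorname{tr}\Gamma=1/16$ multiplies $\det(W^\top W)$ by $\det(I+\mu\Gamma)\ge1+\mu/16\ge e^{\mu/20}$. After $N$ such refreshes, the arithmetic–geometric mean inequality gives
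$$\|W\|_F^2\ge d\Lambda\,e^{\mu N/(20d)}\ge4d\Lambda T^2.$$
By Markov's inequality, this has probability at most $1/T$. By Lemma 1, the probability that some refresh has a smaller trace is also at most $1/T$. Hence $\Pr[T^*<T]\le2/T$. ∎

### EC.5. Proof of Theorem 1

By construction, $b(p)\ge r/\gamma+\sqrt r\,s(p)$, with equality at $p^\circ$. Also $\int b\,dm_t=r/\gamma$. It follows that
$$|m_t|\le1,\qquad\int s\,dm_t\le\sqrt r/\gamma\le\varepsilon/(4A).$$
Proposition 1(a) gives privacy.

Let $H=\frac12K^2\gamma\int\eta^2dm_t$. Since $\eta=\psi^\top u$, the Kiefer–Wolfowitz property gives $\eta(p)^2\le2\gamma b(p)\int\eta^2dm_t$ for every $p$. By (1),
$$|F_t(p)-\hat F(p)|\le2\sqrt{b(p)H}\le b(p)+H.$$
Since $\hat F(p)+b(p)=U+r/\gamma$ for all $p$, we obtain
$$\max_{p'}F_t(p')-F_t(p)\le2b(p)+2H.$$
The conditional expected loss in period $t$ is therefore at most $2r/\gamma+2b(p^\circ)+2H$.

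The atom of $m_t$ at $p^\circ$ gives
$$\gamma\int s^2dm_t\ge\frac{r\,s(p^\circ)^2}{2b(p^\circ)}=\frac{(b(p^\circ)-r/\gamma)^2}{2b(p^\circ)}\ge\frac{b(p^\circ)}2-\frac r\gamma.$$
Hence that loss is at most
$$6r/\gamma+\gamma\int(K^2\eta^2+4s^2)\,dm_t.$$

Sum over $t\le T^*$ and apply Lemma 3. Each period loses at most one, so truncation and the event $\{T^*<T\}$ add at most $3$. Thus
$$\mathrm{Regret}(T)\le6rT/\gamma+C\gamma\Lambda+3.$$
Substituting $\gamma$ proves the theorem. ∎

### EC.6. Proof of Theorem 2

We have $|m_t|=q$ and $\int s\,dm_t\le q/\sqrt\Lambda$. Proposition 1 therefore gives privacy in both cases.

Fix a customer, write $F=F_t$, and let $p^*$ maximize $F$. We have $F(p^*)\ge F(1)\ge f(-1)\ge1/K$. The function $\ln F(p)=\ln p+\ln f(z^*(p))$ is $1$-strongly concave on $(0,1]$. Hence, for all $p\in[0,1]$,
$$F(p^*)-F(p)\ge F(p^*)\big(1-e^{-(p-p^*)^2/2}\big)\ge\frac{(p-p^*)^2}{3K}.\tag{11}$$

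Let $\bar\eta=\max\{|\eta(0)|,|\eta(1)|\}$ and $\ell=F(p^*)-F(p^\circ)$. We claim that
$$\ell\le75K^3\bar\eta^2.$$
This is clear if $\bar\eta\ge1$. Otherwise $|z(0)|,|z(1)|\le2$. Since $z$ and $z^*$ are affine, no clipping occurs on $[0,1]$, and
$$|z-z^*|\le\bar\eta,\qquad|z'-z^{*\prime}|\le2\bar\eta,\qquad|z^{*\prime}|\le2.$$
Differentiating $pf(z(p))-pf(z^*(p))$ gives $|(\hat F-F)'|\le5K\bar\eta$. As $p^\circ$ maximizes $\hat F$, inequality (11) yields
$$\ell\le(\hat F-F)(p^\circ)-(\hat F-F)(p^*)\le5K\bar\eta\,|p^\circ-p^*|\le5K\bar\eta\sqrt{3K\ell}.$$
This proves the claim.

The conditional expected loss in period $t$ is thus at most $q+(150K^3/q)\int\eta^2dm_t$. As in EC.5, Lemma 3 gives
$$\mathrm{Regret}(T)\le qT+C\Lambda/q+3.$$
If $T\le\Lambda$, the trivial bound $T\le\sqrt{\Lambda T}$ suffices. Otherwise $q=\min\{\sqrt{\Lambda/T},q_0\}$, and the right side is at most $C(\sqrt{\Lambda T}+\Lambda/q_0)$. ∎

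### EC.7. Proof of Theorem 3

Here $f$ is logistic and all constants are absolute. In this section, let $k=d-1$ and $n=\lfloor T/k\rfloor$. Customers of type $i\in\{1,\dots,k\}$ fill the $i$th block of $n$ periods, and we ignore any periods left at the end.

Given a continuous function $z_0$ with $|z_0|\le0.9$ and a price $p_{(0)}$, put
$$\phi(i,p)=\Big(\frac{z_0(p)}{0.95},\ \frac{p-p_{(0)}}4\,\mathbf e_i\Big),\qquad\theta^*=(0.95,\ 4\tau\omega),$$
where $\mathbf e_i$ is the $i$th basis vector of $\mathbb R^k$. The norm conditions hold if $\|\omega\|_\infty\le1$ and $\tau\le1/(16\sqrt k)$. A customer of type $i$ buys with probability
$$f\big(z_0(p)+\tau\omega_i(p-p_{(0)})\big)\in[1/4,3/4].$$

**The affine instance.** Take $z_0(p)=0.9(1-2p)$ and $\omega\in\{0,1\}^k$. Let $p_{(0)}$ maximize $pf(z_0(p))$. The derivative of this function is positive at $1/2$ and negative at $1$, so $p_{(0)}\in(1/2,1)$.

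When $\omega_i=1$, the revenue has derivative $\tau p_{(0)}f'(z_0(p_{(0)}))\ge c\tau$ at $p_{(0)}$. It is log-concave and has a bounded second derivative, so its maximizer satisfies $p_{(1)}\ge p_{(0)}+c\tau$. Let $\bar p$ be the midpoint of $p_{(0)}$ and $p_{(1)}$. By (11), a price on the wrong side of $\bar p$ loses at least $\ell=c\tau^2$.

**The non-affine instance.** Define $z_0$ by $f(z_0(p))=1/(3\max\{p,1/2\})$. Take $p_{(0)}=\bar p=3/4$ and $\omega\in\{-1/2,1/2\}^k$. The unperturbed revenue is at most $1/3$, with equality on $[1/2,1]$.

If $\omega_i>0$, the price $1$ earns at least $1/3+c\tau$. If $\omega_i<0$, the price $1/2$ does. Prices on the wrong side of $\bar p$ earn at most $1/3$, so they lose at least $\ell=c\tau$.

**Reduction to two hypotheses.** Fix $i$ and the other coordinates of $\omega$. For the smaller and larger values of $\omega_i$, let $P_0,P_1$ be the laws of the process and $f_0,f_1$ the purchase probabilities of type $i$. Let $\mathcal R_0,\mathcal R_1$ be the expected regrets in block $i$. Note that
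$$|f_1(p)-f_0(p)|\le\tau|p-p_{(0)}|/4.$$
Suppose that the first $n'$ periods $t$ of the block satisfy
$$|P_0(p_t>\bar p)-P_1(p_t>\bar p)|\le1/2.\tag{12}$$
Then $\mathcal R_0+\mathcal R_1\ge n'\ell/2$. Moreover, if $\mathcal R_0+\mathcal R_1\ge a$ for every $i$ and every choice of the other coordinates, averaging over $\omega$ gives worst-case regret at least $ka/2$.

**The term $\sqrt{dT}$.** Use the affine instance with $\tau=c_1n^{-1/4}$ for a small constant $c_1$. This is allowed because $n\ge k^2$. By the chain rule and (11), the relative entropy of the observations through block $i$ is at most
$$C\tau^2\sum_{t\in\text{block }i}\mathbb E_0(p_t-p_{(0)})^2\le C\tau^2\mathcal R_0.$$
If $\mathcal R_0\le n\tau^2$, Pinsker's inequality gives (12) with $n'=n$. So in all cases $\mathcal R_0+\mathcal R_1\ge cn\tau^2$. The regret is at least $ck\sqrt n\ge c\sqrt{dT}$.

**The privacy terms in (a) and (b).** Take $\tau=1/(16\sqrt k)$. Generate the demand curves independently across customers, using uniform variables $V$ on $[0,1]$.

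Under $P_0$, use the curve $\mathbf 1\{V\le f_0(p)\}$. Under $P_1$, use that same curve with probability $1-\tau$, and otherwise use
$$\mathbf 1\{V\le f_0(p)+(f_1(p)-f_0(p))/\tau\}.$$
The last threshold lies in $[0,1]$, so the purchase probability is $f_1(p)$, as required. The two records agree with probability at least $1-\tau$.

Switch the customers who precede $t$ in the block, one at a time. By Definition 1 and $\delta\le1/T\le\varepsilon$, each switch changes $\Pr[p_t>\bar p]$ by at most
$$\tau(e^\varepsilon-1+\delta)\le3\tau\varepsilon.$$
Thus (12) holds with $n'=\min\{n,\lceil1/(6\tau\varepsilon)\rceil\}\ge c\sqrt d/\varepsilon$.

The affine instance gives regret at least $ckn'\tau^2\ge c\sqrt d/\varepsilon$. Together with the previous step, this proves (a). The non-affine instance gives $ckn'\tau\ge cd/\varepsilon$, which proves (b).

**Part (c).** The contexts are fixed. For a release-based policy, the entire price sequence, including $p_j$, is therefore private with respect to $y_j(\cdot)$. Use the affine instance with $\tau=c_2/\sqrt{\varepsilon n}$ for a small constant $c_2$. This is allowed because $T\ge d^2/\varepsilon$.

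Fix $t$ in block $i$, and let $E=\{p_t>\bar p\}$. For $j<t$ in the block, let the block's customers before $j$ follow $f_0$, and let those after $j$ follow $f_1$. Let $Q_0,Q_1$ be the resulting laws when $y_j\equiv0$ and $y_j\equiv1$. Switching customer $j$ from $f_0$ to $f_1$ changes the probability of $E$ by
$$\mathbb E_{Q_1}\big[(f_1-f_0)(p_j)\mathbf 1_E\big]-\mathbb E_{Q_0}\big[(f_1-f_0)(p_j)\mathbf 1_E\big].$$
The law of $p_j$ is the same under $Q_0$, $Q_1$ and $P_0$. Applying privacy to the positive and negative parts of the integrand bounds the absolute change by
$$\varepsilon\tau\,\mathbb E_0|p_j-p_{(0)}|+\delta\tau.$$
Sum over $j$, and use Cauchy–Schwarz and (11):
$$|P_1(E)-P_0(E)|\le C\varepsilon\tau\sqrt{n\mathcal R_0}+n\delta\tau.$$
If $\mathcal R_0\le n\tau^2$, the right side is at most $Cc_2^2+1/16\le1/2$, and (12) holds with $n'=n$. So in all cases $\mathcal R_0+\mathcal R_1\ge cn\tau^2$. The regret is at least $ckn\tau^2\ge cd/\varepsilon$. ∎
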